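# How Many Gray Cells Does an Optimal Coded Aperture Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cells of a coded aperture can be open, closed, or partly transparent ("gray"). We ask how many cells are gray in a mask that maximizes mutual information, in the circulant model of Yedidia, Thrampoulidis and Wornell with an odd number $n$ of cells. At fixed noise levels and for large $n$, the number is at most the squared signal-to-noise ratio (SNR) for an IID scene, and it is zero for a $1/f$ scene. Gray is sometimes necessary. For an IID scene with thermal noise only, SNR at least 9, and a large prime $n\equiv1\pmod 4$, we determine all optimal masks, and each has exactly one gray cell. Finally, for every scene spectrum bounded by 1, randomly rounding any mask to an on-off mask loses a total expected information that is bounded independently of $n$.

## 1. Introduction

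A lensless camera forms its measurements by letting light pass through a mask. The classical masks, such as uniformly redundant arrays and their modified form (MURAs) [2], are on-off. Partial transparency gives the designer more freedom. Whether that freedom is useful was raised in [3] and left open in the analysis of Yedidia, Thrampoulidis and Wornell [1].

We use the model of [1] to study a finer question: how many cells of the best mask are gray, and which ones? Mutual information is in general neither convex nor concave in the mask, and per-pixel asymptotics cannot detect individual cells. We therefore work with the total information. Our main tool is a curvature bound, which shows that gray cells can survive only at centers of partial mirror symmetry.

The closest earlier work is as follows. Two random ensembles, one gray and one on-off, are compared in [1]. Ajjanagadde et al. [4] construct gray masks that are optimal up to a constant factor in exposure. They also give a numerical example, at $n=13$ and fixed transmissivity, in which a perturbed quadratic-residue mask has a lower linear estimation error than all on-off masks. Brent and Yedidia [5] study determinants of circulants, which is the noiseless limit. They find small orders at which entries in $[0,1]$ beat entries in $\{0,1\}$, and they examine the quadratic-residue circulant with a variable diagonal. The mask in Proposition 3.2 is therefore a known candidate; the new result is its global optimality for infinitely many $n$.

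The recent ultraflat Littlewood polynomials [6] imply that gray gains only $o(n)$ for an IID scene with thermal noise. For odd $n$, Proposition 3.4 improves this to $O(1)$, allows shot noise, and covers every bounded scene spectrum.

Two of our ingredients are standard: rounding along a martingale, and the congruence modulo 4 behind the determinant bounds of Barba and Ehlich (see [7]).

## 2. Model

**Aperture.** Cells are indexed by an abelian group $G$ of **odd** order $n$. The case $G=\mathbb Z_n$ is the model of [1], and $G=\mathbb Z_q\times\mathbb Z_q$ describes a square 2D mask. A mask is a vector $a\in[0,1]^G$, with transmissivity $\rho=\frac1n\sum_ja_j$. Cell $j$ is *gray* if $0<a_j<1$. The transfer matrix $(a_{i-j})$ has eigenvalues
$$\lambda_k=\hat a_k=\sum_ja_j\overline{\chi_k(j)},$$
where the $\chi_k$ are the characters of $G$ and $\chi_0=1$.

**Scene.** The scene is stationary Gaussian with spectrum $0\le d_k\le1$. The *IID* scene has $d_k=1$. The *$1/f$* scene, on $\mathbb Z_n$, has $d_k=1/(1+|k|)$ for $|k|<n/2$.

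**Noise.** The noise power is $N=W+\rho J$, with thermal level $W>0$ and shot level $J\ge0$. We define the SNR as
$$s=\max_{0\le\rho\le1}\frac{\rho(1-\rho)}{W+\rho J}=\big(\sqrt W+\sqrt{W+J}\big)^{-2},$$
and write $\theta=s/(1+s)$.

**Mutual information.** With the normalization of [1] and natural logarithms,
$$\mathcal I(a)=\sum_k\log(1+x_k),\qquad x_k=c_k|\lambda_k|^2,\qquad c_k=\frac{d_k}{nN}.\tag{1}$$
We do not divide by $n$. A mask is *optimal* if it maximizes $\mathcal I$ over $[0,1]^G$, and *locally optimal* if it is a local maximizer. Parseval's identity gives $\sum_{k\ne0}|\lambda_k|^2\le n^2\rho(1-\rho)$, so
$$\sum_{k\ne0}x_k\le ns.\tag{2}$$

**Aperture types.** For real $b$, let $C_b(\tau)=\sum_jb_jb_{j+\tau}$.

*Spectrally-flat patterns:* These are the $b\in\{\pm1\}^G$ with $C_b(\tau)=-1$ for all $\tau\neq0$. They exist for every prime $n\equiv3\pmod4$.

*Paley masks:* Let $n\equiv1\pmod4$. A *Paley pattern* is a vector $\xi$ with $\xi_0=0$, all other entries $\pm1$, and $C_\xi(\tau)=-1$ for all $\tau\ne0$. The *Paley mask with center $y$* has $a_0=y$ and $a_j=(1+\xi_j)/2$ for $j\ne0$.

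The quadratic character of a field of order $n$ is a Paley pattern. This covers $\mathbb Z_n$ for primes $n\equiv1\pmod4$, where center $0$ gives the 1D MURA. It also covers $\mathbb Z_q\times\mathbb Z_q$ for every odd prime $q$.

## 3. Results

Proofs are in Appendix A.

### 3.1 IID scene

#### 3.1.1 The number of gray cells

**Proposition 3.1.** *Consider the IID scene and fix $W$ and $J$. For all sufficiently large odd $n$, every locally optimal mask has at most $s^2$ gray cells. In particular, it is on-off if $s<1$.*

*Remark 1.* Let $J=0$, and let $g=\frac12\nabla\mathcal I$, which is a filtered copy of the mask. The proof shows that cell $j$ can be gray only if the mirror correlation $\frac1n\sum_ig_{j+i}g_{j-i}$ exceeds a positive threshold. Parseval's identity allows only a few such centers.

#### 3.1.2 Optimal masks under thermal noise

A Paley mask is exactly symmetric about its center, and this makes a gray cell worthwhile.

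**Proposition 3.2.** *Consider the IID scene with $J=0$. In (a) and (b), assume that $n\equiv1\pmod4$ and that $G$ has a Paley pattern.*

*(a) Fix $s>1$. For large $n$, all Paley masks have the same unique best center $y_n=\frac12+O(1/n)$. With this center they are locally optimal, and they gain $\theta(2\theta-1)+o(1)$ over center $0$ or $1$.*

*(b) There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $s\ge9$, the optimal masks are exactly the translates of the Paley masks with center $y_n$. They exceed every on-off mask by at least $\delta(\theta)-O(1/n)$, uniformly in $s$, where*
$$\delta(\theta)=(2\sqrt2-1)\theta-2\log(1+\sqrt2\,\theta)>0.003.$$

*(c) Fix $s>0$. If $n\equiv3\pmod4$ is large and $G$ has a spectrally-flat pattern, then every optimal mask is on-off.*

*Remark 2.* By (a), the threshold $s=1$ in Proposition 3.1 is sharp. By (b) and (c), for thermal noise, fixed $s\ge9$ and large primes $n$, gray masks beat on-off masks if and only if $n\equiv1\pmod4$.

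Since $n_0$ does not depend on $s$, we can let the noise vanish.

**Corollary 3.3.** *For every sufficiently large prime $n=4r+1$, the largest absolute determinant of an $n\times n$ circulant with entries in $[0,1]$ is*
$$\max_{0\le y\le1}\,(2r+y)(r+y-y^2)^{2r}.$$
*This is more than $1.03$ times the largest value for entries in $\{0,1\}$.*

### 3.2 Correlated scene

*Arbitrary spectra:* The next bound needs no smoothness of the spectrum and applies to every mask. Put $\omega=1+J/\sqrt{nW}$.

**Proposition 3.4.** *Let $n$ be odd, $0\le d_k\le1$, and $a\in[0,1]^G$. Form an on-off mask $\tilde a$ by opening each cell $j$ independently with probability $a_j$. Then*
$$\mathbb E\,\mathcal I(\tilde a)\ \ge\ \mathcal I(a)-\frac{\omega^2}{8W}\log\Big[44\Big(1+\frac JW\Big)^3\Big(1+\frac4W\Big)^2\Big].$$

The advantage of gray over on-off masks is thus bounded in terms of the noise levels alone, although $\mathcal I$ can grow linearly in $n$.

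**Proposition 3.5.** *Let $n$ be odd, $0\le d_k\le 1$, and $\bar d=\frac1n\sum_{k\ne0}d_k>0$. Every locally optimal mask has at most $\omega^2(\bar d+s)^2/\bar d^{\,3}$ gray cells.*

*Remark 3.* Some dependence on $\bar d$ is necessary. Take $J=0$ and $G=\mathbb Z_q\times\mathbb Z_m$, with $q\equiv1\pmod4$ a large prime and $m\ge36W$ odd. Let $d_k=1$ on the characters trivial on $\mathbb Z_m$, and $d_k=0$ otherwise. Averaging the mask over $\mathbb Z_m$ gives the IID problem on $\mathbb Z_q$ with SNR $m/(4W)$. By Proposition 3.2(b), some optimal mask has $m$ gray cells.

*The $1/f$ prior:* Here $\bar d\to0$, but a different estimate excludes gray cells altogether.

**Proposition 3.6.** *Consider the $1/f$ scene and fix $W$ and $J$. For all sufficiently large odd $n$, $\mathcal I$ is strictly convex in each cell separately. Hence every locally optimal mask is on-off.*

## 4. Discussion and Future Work

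In this model, with odd $n$ and fixed noise levels, partial transparency can be strictly better than every on-off design, but only by a bounded total amount. Three questions remain.

First, we do not know whether an optimal mask for an IID scene and large $n$ ever needs two gray cells, or whether $s^2$ is the right order for local optima.

Second, global optimality in Proposition 3.2 is unproved for $1<s<9$. The constant 9 can probably be lowered. Reaching 1 seems to require excluding binary sequences whose autocorrelation is $1$ at short nonzero lags and $-3$ at long lags.

Third, with shot noise we bound the number and value of gray cells but do not identify the optimal masks.

## Appendix A. Proofs

### A.1 The curvature bound

For a mask $a$, put $\epsilon=J/(nN)$ and
$$\alpha=\sum_k\frac{c_k}{(1+x_k)^2},\qquad h_j=\operatorname{Re}\sum_k\frac{c_k^2\lambda_k^2\chi_k(2j)+2\epsilon c_k\lambda_k\chi_k(j)}{(1+x_k)^2}.$$

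**Lemma A.1.** *For every mask, $\frac12\partial_j^2\mathcal I\ge\alpha-h_j$ for all $j$, and*
$$\|h\|_2\le\Big(n\sum_k\frac{c_k^2x_k^2}{(1+x_k)^4}\Big)^{1/2}+\epsilon\sqrt{n\alpha}\ \le\ \omega\sqrt{\alpha/N}.\tag{3}$$
*If the mask is locally optimal and has $K$ gray cells, then $\alpha\sqrt K\le\|h\|_2$.*

*Proof.* Write $\log(1+x_k)=\log(N+d_k|\lambda_k|^2/n)-\log N$, and let $r=\operatorname{Re}(\lambda_k\chi_k(j))$. Since $\partial_jN=J/n$,
$$\partial_j^2\log(1+x_k)=\frac{2c_k}{1+x_k}-\frac{(\epsilon+2c_kr)^2}{(1+x_k)^2}+\epsilon^2.$$
Substitute $2r^2=|\lambda_k|^2+\operatorname{Re}(\lambda_k^2\chi_k(2j))$. The two $\epsilon^2$ terms have a nonnegative sum. Dropping them and summing over $k$ proves the first claim.

Because $n$ is odd, $j\mapsto2j$ permutes $G$. Parseval's identity therefore applies to each of the two parts of $h$. Together with $x/(1+x)^2\le\frac14$, it gives the first inequality in (3). The second follows from $nc_k\le1/N$ and $N\ge W$.

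At a gray cell of a local maximizer, $\partial_j^2\mathcal I\le0$, so $h_j\ge\alpha$. This proves the last claim. ∎

### A.2 Proof of Proposition 3.1

Let $w_k=(1+x_k)^{-2}$ and $A=\frac1n\sum_kw_k$, so that $\alpha=A/N$. By (2) and Jensen's inequality,
$$A\ge\frac{n-1}n\Big(1+\frac{ns}{n-1}\Big)^{-2}=(1+s)^{-2}-o(1).$$

Define $\psi(w)=w(1-\sqrt w)^2$ for $w\le\frac14$, and $\psi(w)=\frac1{16}$ for $w\ge\frac14$. This function is concave, and
$$\frac{x_k^2}{(1+x_k)^4}=w_k(1-\sqrt{w_k})^2\le\psi(w_k).$$
Lemma A.1 and Jensen's inequality give
$$\sqrt K\le\frac{\sqrt{\psi(A)}}A+\frac J{\sqrt{nWA}}.$$

The second term is $o(1)$. The first equals $A^{-1/2}-1$ for $A\le\frac14$ and $1/(4A)$ otherwise, so it is continuous and decreasing in $A$. At $A=(1+s)^{-2}$ it equals $s$ if $s\ge1$, and it is less than 1 if $s<1$. Since $K$ is an integer, $K\le s^2$ for large $n$. ∎

### A.3 Proof of Proposition 3.2

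Here $s=1/(4W)$. Put $b=2a-1$ and define
$$\sigma=\sum_jb_j,\qquad\mu=\frac{\sigma^2}n,\qquad v=\sum_j(1-b_j^2),$$
$$u_k=\frac{|\hat b_k|^2}n-1\quad(k\neq0),\qquad U^2=\sum_{k\ne0}u_k^2.$$
A Paley mask with center $\frac12$ has information
$$\mathcal I_0=(n-1)\log(1+s)+\log(1+sn).$$

**Three estimates.** Let $\ell(z)=z-\log(1+z)$. For $k\neq0$ we have $1+x_k=(1+s)(1+\theta u_k)$. Parseval's identity gives $\sum_{k\ne0}u_k=1-v-\mu$. Hence
$$\mathcal I-\mathcal I_0=\theta(1-v-\mu)-\sum_{k\ne0}\ell(\theta u_k)+\Delta(\sigma),\tag{4}$$
where
$$\Delta(\sigma)=\log\frac{1+s(n+\sigma)^2/n}{1+sn}\le\frac{2|\sigma|}n=2\sqrt{\mu/n}.$$

The ratio $\ell(z)/z^2=\int_0^1r(1+rz)^{-1}dr$ is decreasing in $z$. Also $u_k=u_{-k}$ and $k\ne-k$, so $u_k\le U/\sqrt2$. Therefore
$$\sum_{k\ne0}\ell(\theta u_k)\ge2\ell(\theta U/\sqrt2).\tag{5}$$

Finally, if $U\le\frac12$ and $\sigma=O(1)$, then uniformly in $j$,
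$$\frac{\partial\mathcal I}{\partial b_j}=\frac{2\theta}n\sum_{k\ne0}\frac{\operatorname{Re}(\hat b_k\chi_k(j))}{1+\theta u_k}+\Delta'(\sigma)=2\theta b_j+O(U+1/n).\tag{6}$$
This follows from Fourier inversion and the Cauchy–Schwarz bound $\frac1n\sum_{k\neq0}|u_k||\hat b_k|\le U$.

**A congruence.** Suppose that $n\equiv1\pmod4$. A vector $e\in\{\pm1\}^G$ changes sign an even number of times along each cycle of $j\mapsto j+\tau$. Thus
$$C_e(\tau)\equiv1\pmod4.\tag{7}$$

Let $\xi$ have $\xi_0=0$ and all other entries $\pm1$. Put $g(\tau)=C_\xi(\tau)+1$ for $\tau\ne0$. Replacing $\xi_0$ by 1 and applying (7) gives
$$g(\tau)\equiv2-\xi_\tau-\xi_{-\tau}\pmod4.\tag{8}$$
So $g(\tau)$ is an even integer, and $g(\tau)=0$ forces $\xi_\tau=\xi_{-\tau}$. In particular, Paley patterns are symmetric.

**Part (a).** A Paley pattern has $\hat\xi_0=0$ and $\hat\xi_k=\pm\sqrt n$ for $k\ne0$. The two signs occur equally often, because $\sum_k\hat\xi_k=n\xi_0=0$. With center $(1+\beta)/2$, the value of $\mathcal I-\mathcal I_0$ is therefore
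$$\Phi_n(\beta)=\frac{n-1}2\log\Big[\Big(1+\frac{\theta\beta^2}n\Big)^2-\frac{4\theta^2\beta^2}n\Big]+\Delta(\beta).$$

This does not depend on the pattern. It converges to $-\theta(2\theta-1)\beta^2$ in $C^2[-1,1]$, uniformly in $s$, and $\Phi_n'(0)=O(1/n)$. For $s>1$ and large $n$, it is strictly concave and has a unique maximizer $\beta_n=O(1/n)$. This gives $y_n$ and the stated gain.

At this mask, (6) shows that $\partial\mathcal I/\partial b_j$ has the strict sign of $\xi_j$ for every $j\ne0$. These signs persist in a neighborhood. For a nearby mask, resetting those cells to $\xi_j$ and then resetting $b_0$ to $\beta_n$ cannot decrease $\mathcal I$. This proves local optimality.

**Part (b).** Now $0.9\le\theta<1$, and all error terms are uniform in $\theta$.

*Step 1: an optimal mask has $v\approx1$.* We claim that every mask satisfies
$$(C_b(\tau)+1)^2\ge4(1-v)\qquad(\tau\ne0).\tag{9}$$
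We may assume that $v<1$. Let $e$ be the sign vector of $b$, and let $E=\sum_j(1-|b_j|)\le v$. Then $|C_b(\tau)-C_e(\tau)|\le2E$, so (7) gives $|C_b(\tau)+1|\ge2(1-E)$. Moreover,
$$1-v=1-2E+\sum_j(1-|b_j|)^2\le(1-E)^2.$$
This proves (9).

The function $f=C_b+1-n\mathbf 1_{\{0\}}$ has $\hat f_0=n\mu$ and $\hat f_k=nu_k$ for $k\ne0$. Hence
$$U^2+\mu^2=\frac1n\sum_\tau f(\tau)^2.\tag{10}$$
Put $z=\min(U^2/4,1)$. From (9), (10) and $1-v\le1$, we obtain
$$(1-v)_+\le z+\min(\mu^2/4,1)+\frac1n\le z+\frac\mu2+\frac1n.\tag{11}$$

Let $\eta=\delta(\theta)/\theta$, so that $2\ell(\sqrt2\theta)=(1+\eta)\theta$. Since $\ell$ is convex and $\ell(0)=0$, $\eta$ increases with $\theta$. Evaluating at $\theta=0.9$ and $\theta=1$ gives $0.0039<\eta<0.07$.

By (5), and because $\ell(y)$ increases while $\ell(y)/y^2$ decreases for $y>0$,
$$\sum_{k\ne0}\ell(\theta u_k)\ge(1+\eta)\theta z.$$
Insert this and (11) in (4), and use $2\sqrt{\mu/n}\le\theta\mu/4+4/(\theta n)$. The result is
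$$\mathcal I-\mathcal I_0\le-\theta\Big[(v-1)_++\frac\mu4+\eta z\Big]+O(1/n).\tag{12}$$

An on-off mask has $v=0$. By (11), its bracket in (12) is at least $\eta(1-1/n)$. This proves the stated gap.

An optimal mask has $\mathcal I\ge\mathcal I_0$. Thus (11) and (12) give
$$U^2=O(1/n),\qquad\sigma=O(1),\qquad v=1+O(1/n).$$

*Step 2: exactly one cell is gray.* The derivative (6) vanishes at a gray cell, so $b_j=O(n^{-1/2})$ there. Each gray cell therefore contributes $1-O(1/n)$ to $v$, and there is exactly one. Translate it to $0$. Write $\beta=b_0$, and let $\xi$ be $b$ with this entry replaced by zero.

*Step 3: $\xi$ is a Paley pattern.* With $g$ as in (8),
$$f(\tau)=g(\tau)+\beta(\xi_\tau+\xi_{-\tau})\qquad(\tau\ne0).$$
If $g(\tau)=0$, then $f(\tau)^2=4\beta^2$ by (8). Otherwise $|g(\tau)|\ge2$, and
$$f(\tau)^2\ge(|g(\tau)|-2|\beta|)^2\ge4\beta^2+(1-2|\beta|)g(\tau)^2.$$
Since $n\mu^2=o(1)$, identity (10) gives
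$$nU^2\ge(1-o(1))\big(4n\beta^2+\|g\|_2^2\big)-o(1).$$

All $u_k$ are $o(1)$, so $\sum_{k\ne0}\ell(\theta u_k)\ge(\theta^2/2-o(1))U^2$. Also $1-v=\beta^2$. Substitution in (4) yields
$$0\le n(\mathcal I-\mathcal I_0)\le-\big(2\theta^2-\theta-o(1)\big)n\beta^2+2|\sigma|-\theta\sigma^2-\Big(\frac{\theta^2}2-o(1)\Big)\|g\|_2^2+o(1).$$
The first term is nonpositive, and $2|\sigma|-\theta\sigma^2\le1/\theta$. If $g\not\equiv0$, then $\|g\|_2^2\ge8$, because $g(\tau)=g(-\tau)$ is an even integer. The right side would then be at most $1/\theta-4\theta^2+o(1)<0$, a contradiction.

So $\xi$ is a Paley pattern, and $\beta=\beta_n$ by the calculation in (a). An optimal mask exists by compactness. All translates of Paley masks with this center have the same information, so all of them are optimal.

**Part (c).** A spectrally-flat pattern has $v=0$, $\sigma=\pm1$ and $u_k=1/n$. By (4), its information is $\mathcal I_0+\theta+O(1/n)$. For an optimal mask, (4) and (5) therefore give
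$$\theta(v+\mu)+2\ell(\theta U/\sqrt2)\le2\sqrt{\mu/n}+O(1/n).$$
Hence $v$, $\mu$ and $U^2$ are all $O(1/n)$, with constants depending on $s$. By (6), a gray cell would contribute $1-O(1/n)$ to $v$, so there is none. ∎

### A.4 Proof of Corollary 3.3

Take the IID scene with $J=0$, fix $n$, and let $W\to0$. Then
$$\mathcal I(a)+n\log(nW)=\sum_k\log(nW+|\lambda_k|^2)\ \longrightarrow\ 2\log|\det(a_{i-j})|.$$

The Paley mask with center $y$ has the eigenvalue $2r+y$, and the eigenvalues $(2y-1\pm\sqrt n)/2$ with multiplicity $2r$ each. Its determinant is thus $(2r+y)(r+y-y^2)^{2r}$, and the convergence is uniform in $y\in[0,1]$. Both claims follow from Proposition 3.2(b), since $e^{\delta(1)/2}>1.033$. ∎

### A.5 Proof of Proposition 3.4

Run independent Wright–Fisher diffusions $da_j=\sqrt{a_j(1-a_j)}\,dB_j$ from the given mask. Each is a martingale in $[0,1]$. Put $v_j=a_j(1-a_j)$ and $V=\sum_jv_j$. Itô's formula gives $\mathbb Ev_j(t)=e^{-t}v_j(0)$, so $a(t)$ converges to a mask with the law of $\tilde a$.

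Let $R=\omega/\sqrt W$ and $Y(t)=\mathbb E[\alpha(t)V(t)]$. By Itô's formula, Lemma A.1, the bound $\sum_jv_j^2\le V/4$, and Cauchy–Schwarz,
$$\frac d{dt}\mathbb E\,\mathcal I(a(t))\ge\mathbb E\sum_jv_j(\alpha-h_j)\ge Y-\frac R2\sqrt Y.\tag{13}$$

We next show that $Y(t)$ stays within a constant factor of $Y(0)e^{-t}$. Put
$$\kappa=1+J/W,\qquad\zeta_k=\frac{|\lambda_k(t)-\lambda_k(0)|^2}{nW}.$$
The ratio $c_k(t)/c_k(0)$ lies in $[1/\kappa,\kappa]$ whenever $d_k>0$. Consequently
$$1+x_k(t)\le2\kappa(1+\zeta_k)(1+x_k(0)),$$
and the same holds with the two times exchanged. So the $k$th term of $\alpha$ changes by a factor of at most $4\kappa^3(1+\zeta_k)^2$ in either direction.

Condition on one coordinate $a_j(t)$. Then $\lambda_k(t)-\lambda_k(0)$ is a constant of modulus at most 1 plus a sum of independent centered variables. Each of these has modulus at most 1 and variance at most $\frac14$. The sum has fourth absolute moment at most $3n^2/16+n/4\le n^2$. The conditional $L^4$ norm of $\lambda_k(t)-\lambda_k(0)$ is thus at most $2\sqrt n$, and
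$$\mathbb E\big[(1+\zeta_k)^2\mid a_j(t)\big]\le(1+4/W)^2.$$

Set $M=4\kappa^3(1+4/W)^2$. Using Jensen's inequality for the lower bound, we get
$$\alpha(0)/M\le\mathbb E[\alpha(t)\mid a_j(t)]\le M\alpha(0).$$
Multiply by $v_j(t)$, take expectations and sum over $j$:
$$Y(0)e^{-t}/M\le Y(t)\le MY(0)e^{-t}.$$

If $Y(0)=0$, then (13) shows that there is no loss. Otherwise define $t_1\in\mathbb R$ by $Y(0)e^{-t_1}=MR^2/4$. The right side of (13) is nonnegative for $t\le t_1$. It is always at least $-R^2/16$, and for $t\ge t_1$ it is at least $-\frac14MR^2e^{-(t-t_1)/2}$. The total expected loss is therefore at most
$$\frac{R^2}{16}\int_0^\infty\min\big(1,4Me^{-\tau/2}\big)\,d\tau=\frac{R^2}8\log(4eM).$$
The proposition follows because $16e<44$. ∎

### A.6 Proof of Proposition 3.5

Lemma A.1 gives $K\le\omega^2/(N\alpha)$. By (2), $\frac1n\sum_{k\ne0}d_kx_k\le s$. Jensen's inequality with weights $d_k$ then gives
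$$N\alpha\ge\frac1n\sum_{k\ne0}\frac{d_k}{(1+x_k)^2}\ge\frac{\bar d}{(1+s/\bar d)^2}.\qquad∎$$

### A.7 Proof of Proposition 3.6

Let $\phi(x)=(1-x)/(1+x)^2$. For $x\ge0$ we have $\phi(x)\ge\max(-\frac18,\,1-3x)$. Bounding $h_j$ term by term in Lemma A.1 gives
$$\frac{nN}2\,\partial_j^2\mathcal I\ge\sum_kd_k\phi(x_k)-2\epsilon\sum_kd_k|\lambda_k|.$$
Since $\sum_k|\lambda_k|^2\le n^2$ and $\sum_kd_k^2\le4$, the subtracted term is at most $4J/W$.

The sums of $d_k$ over $|k|\le\sqrt n$ and over $|k|>\sqrt n$ both equal $\log n+O(1)$. On the second range $d_k^2\le1/n$, so $\sum_{|k|>\sqrt n}d_kx_k\le1/W$. Use $\phi\ge-\frac18$ on the first range and $\phi(x)\ge1-3x$ on the second. For every mask and every cell,
$$\frac{nN}2\,\partial_j^2\mathcal I\ge\frac78\log n-\frac{3+4J}W-O(1).$$
This is positive for large $n$. ∎
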